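# Duality for Convex Programs Whose Objective Is an Average

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

Consider a linearly constrained convex program with finite value, whose objective is finite on a polyhedron and is there an integral of Lipschitz convex functions. We show that there is no duality gap as soon as the dual is feasible. The constraint set may be unbounded, and nothing is assumed about the Lipschitz constants. The polyhedron may be replaced by exactly those convex sets over which linear objectives have no gap. On a polyhedron, a feasible dual attains the primal value if the objective satisfies a second-difference condition shared by Lipschitz and quadratic functions. We also answer a question of Walkup and Wets. A two-stage stochastic program can have a finite duality gap, but not when finitely many induced linear constraints describe its feasible set.

## 1. INTRODUCTION

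Theorem 1 concerns the program

$$\inf\ f(x),\qquad Ax=b, \tag{1}$$

where $f$ is convex on $R^n$ and may take the value $+\infty$. Constraints such as $x\ge0$ are absorbed in $f$. The dual of (1) is

$$\sup_y\ \inf_x\ [\,f(x)+y(b-Ax)\,].$$

It is *feasible* if the inner infimum exceeds $-\infty$ for some $y$, as happens whenever $f$ is bounded below. As in [13], the program is *dualizable* if the two values agree, *stable* if moreover they are finite and the dual value is attained, and *solvable* if the primal value is finite and attained.

Walkup and Wets [13, Theorem 1] proved two facts about programs with finite value. If $f$ is lower semicontinuous and the constraint polyhedron is bounded, then (1) is solvable and dualizable. If $f$ is Lipschitz on a polyhedron and $+\infty$ elsewhere, then (1) is stable. Their intended objectives were expected recourse costs, for which these hypotheses lead to boundedness or moment assumptions. We show that for such objectives neither is needed to exclude a finite gap. The main step is Theorem 2, an inequality of Jensen's type for gaps. Stochastic programs are treated in §4.

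Call a finite convex function $k$ on a convex set $D$ *admissible* if it is the restriction of a finite convex function on $R^n$, or if there is a constant $B$ such that

$$|k(x+w)-k(x)-k(x'+w)+k(x')|\le B\|w\|\,(1+\|x-x'\|) \tag{2}$$

whenever the four points lie in $D$. Lipschitz functions, quadratic functions and functions with Lipschitz gradient all satisfy (2). An *average* is a function

$$k(x)=\int h(x,\xi)\,d\mu(\xi),\qquad x\in D, \tag{3}$$

where $\mu$ is a nonnegative measure, each $h(\cdot,\xi)$ is finite and convex on $D$, and each $h(x,\cdot)$ is integrable. When the $h(\cdot,\xi)$ satisfy (2), no condition is placed on their constants.

THEOREM 1. *Let $g$ be a proper convex function with effective domain $D$, and let $k$ be finite and convex on $D$. Put $f=g+k$ on $D$ and $f=+\infty$ elsewhere, and assume that (1) has a finite value.*

- *(i) Suppose that, for every $c$, the program with objective $g(x)+cx$ and constraints $Ax=b$ is dualizable. If $k$ is an average of admissible functions, then (1) is dualizable if and only if its dual is feasible.*
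- *(ii) Suppose that each of those programs is stable when its value is finite. If $k$ is admissible, then (1) is stable if and only if its dual is feasible. If $k$ is Lipschitz, then (1) is always stable.*
- *(iii) Both suppositions hold if $g$ is the indicator function of a polyhedron. If $g$ is any indicator function, each supposition is necessary for the corresponding conclusion to hold for all Lipschitz convex $k$.*

Parts (ii) and (iii) contain the second result of Walkup and Wets. Their first result is not reproved here; it supplies further functions $g$ for part (i). We make no claim of solvability, which can fail (§3).

For a finite convex function $k$ on $D$ and a nonempty convex set $K\subset D$, put

$$r(k,K)=\lim_{\delta\downarrow0}\ \inf\{k(x)\mid x\in D,\ \operatorname{dist}(x,K)<\delta\}.$$

This is the uniform infimum of variational analysis [8], and it is at most $\inf_Kk$. Let $\Gamma(k)$ be the supremum of

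$$\inf_K(k+c)-r(k+c,K)$$

over all linear functions $c$ and all such $K$ for which $r(k+c,K)>-\infty$. Thus $\Gamma$ measures finite gaps only.

THEOREM 2. *Let $k$ be finite and convex on a nonempty convex set $D\subset R^n$.*

- *(i) If $k$ is the average (3), and $\Gamma(h(\cdot,\xi))\le\gamma(\xi)$ for a real integrable function $\gamma$, then $\Gamma(k)\le\int\gamma\,d\mu$.*
- *(ii) If $k$ is admissible and $r(k,K)>-\infty$, then $k+\rho\operatorname{dist}(\cdot,K)\ge\inf_Kk$ on $D$ for some $\rho\ge0$. Consequently $\Gamma(k)=0$ for admissible $k$.*
- *(iii) If a linear map $\pi$ takes a convex set $D'$ onto $D$, then the function $k\circ\pi$ on $D'$ satisfies $\Gamma(k\circ\pi)\le\Gamma(k)$.*

Several extensions of [13] are known. For $k$ finite and convex on $R^n$, Theorem 1(ii) is classical [10, Theorems 28.2 and 31.1], but a function satisfying (2) need not extend in this way (§3). Gaps have been excluded for faithfully convex, separable and extended monotropic programs [11,12,2], and the objectives that have no gap under any convex constraints are characterized in [6]. Those results exclude infinite gaps as well. They therefore do not cover the class of averages, which contains $-\sqrt{x_1x_2}$, whose gap under the constraint $x_1=0$ is infinite. The same is true of the exact criterion in [3] for absence of a gap under all linear perturbations of the objective. Recession conditions such as that of [9] imply solvability, and interiority conditions imply stability, whereas Theorem 1(i) covers programs with neither property.

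Removing directions of recession one at a time is an established technique [11,1,4], and lower semicontinuity of expected recourse costs goes back to [14]. What we add is that successive removals commute with integration, preserve (2), and determine $\Gamma$ exactly.

## 2. PROOF OF THEOREM 2

DEFINITIONS. A *frame* is a pair $(K,U)$ of nonempty relatively open convex sets with $K\subset\operatorname{cl}U$. The union $K\cup U$ is convex and has relative interior $U$. Replacing $K$ and $D$ by their relative interiors changes neither $\inf_Kk$ nor $r(k,K)$, because the upper limit of a convex function at the end of a segment is at most its value there. So these quantities may be computed on the frame $(\operatorname{ri}K,\operatorname{ri}D)$.

Let $h$ be finite and convex on $K\cup U$, and $+\infty$ elsewhere. Its lower semicontinuous hull $\operatorname{cl}h$ is proper and equals $h$ on $U$. For $x_0\in U$ and $x\in K$,

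$$\operatorname{cl}h(x)=\lim_{\lambda\uparrow1}h((1-\lambda)x_0+\lambda x) \tag{4}$$

[10, Theorems 7.4 and 7.5]. The *jump* of $h$ is

$$J(h)=\sup_K\,(h-\operatorname{cl}h).$$

Suppose $J(h)<\infty$, and let $d$ belong to the recession cone of $\operatorname{cl}K$. Then $d$ also belongs to the recession cones of $K$ and $U$ [10, Theorem 8.3 and Corollary 8.3.1]. The *slope*

$$s=\lim_{t\to\infty}\frac{h(x+td)-h(x)}t$$

is the same for all $x\in K\cup U$. Indeed this is true of $\operatorname{cl}h$ [10, Theorem 8.5], and $0\le h-\operatorname{cl}h\le J(h)$ on $K\cup U$.

If $s<\infty$, then $h(x+td)-ts$ is nonincreasing in $t$, and

$$h_d(x)=\lim_{t\to\infty}\,[\,h(x+td)-ts\,]$$

defines a convex function on $(K\cup U)+Rd$ with values in $[-\infty,\infty)$. If $h_d$ is finite at one point of $U+Rd$, it is finite throughout [10, Theorem 7.2]. We then call it a *reduction* of $h$, defined on the frame $(K+Rd,U+Rd)$. It satisfies $h_d(x+td)=h_d(x)+ts$, and further reductions inherit this identity. Adding a linear function to $h$ adds the same function to $h_d$ and changes no jump.

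For $\gamma<\infty$, call $h$ *$\gamma$-tame* if $h$ and all functions obtained from it by successive reductions have jump at most $\gamma$.

LEMMA 1. *Suppose $J(h)<\infty$ and the slope along $d$ is zero. Then*

$$\inf_{K+Rd}h_d=\inf_Kh,\qquad r(h_d,K+Rd)=r(h,K).$$

*If $r(h,K)>-\infty$, then $h_d$ is a reduction.*

Proof. Since $h_d\le h$, each left side is at most the right side. If $x\in K+Rd$, then $x+td\in K$ for large $t$. If $x\in(K\cup U)+Rd$ and $\operatorname{dist}(x,K+Rd)<\delta$, then $x+td\in K\cup U$ and $\operatorname{dist}(x+td,K)<\delta$ for large $t$. These facts give the opposite inequalities. If $r(h,K)>-\infty$, it follows that $h_d$ is finite at the points of $U$ sufficiently near $K$. ∎

LEMMA 2. *Let $h$ be $\gamma$-tame, with $r=r(h,K)>-\infty$. Zero or more reductions lead to a function $\bar h\le h$ on a frame $(K+L,U+L)$, where $L$ is a subspace, such that $\inf_{K+L}\bar h=\inf_Kh$ and*

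$$\operatorname{cl}\bar h(\bar x)\le r\quad\text{for some }\bar x\in\operatorname{cl}(K+L).$$

*Consequently $\inf_Kh\le r+\gamma$.*

Proof. Begin with $L=\{0\}$ and $\bar h=h$. At each stage $\bar h$ is constant along $L$, and has the same infimum and uniform infimum as $h$. Hence the sets

$$S_j=\{x\in L^\perp\mid \operatorname{cl}\bar h(x)\le r+1/j,\ \operatorname{dist}(x,K+L)\le1/j\}$$

are nonempty, closed, convex and decreasing. If $S_1$ is bounded, they have a common point $\bar x$, and we stop.

Otherwise $S_1$ contains a half-line with direction $d\in L^\perp\setminus\{0\}$. The half-line stays within distance $1$ of $K+L$, so $d$ is a recession direction of $\operatorname{cl}(K+L)$. The slope along $d$ is at most zero, since $\operatorname{cl}\bar h$ is bounded above on the half-line. It is at least zero, since $\bar h\ge r$ on $K+L$. By Lemma 1 we may replace $\bar h$ by $\bar h_d$ and $L$ by $L+Rd$. This can happen at most $n$ times.

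Finally, take $x_1\in K+L$ and $0<\lambda<1$. The point $(1-\lambda)\bar x+\lambda x_1$ lies in $K+L$. Since $J(\bar h)\le\gamma$, the value of $\bar h$ there is at most $(1-\lambda)r+\lambda\bar h(x_1)+\gamma$. Let $\lambda\downarrow0$. ∎

LEMMA 3. *For $\gamma<\infty$, we have $\Gamma(k)\le\gamma$ if and only if $k$ is $\gamma$-tame on every frame $(K,\operatorname{ri}D)$ with $K\subset D$.*

Proof. If $k$ is $\gamma$-tame on every such frame, so is $k+c$, and Lemma 2 gives $\Gamma(k)\le\gamma$.

Conversely, let $\Gamma(k)\le\gamma$. Let $k_0=k,k_1,\dots,k_j$ be successive reductions along $d_1,\dots,d_j$, where $j\ge0$. We assume inductively that $J(k_i)\le\gamma$ for $i<j$, and show that $J(k_j)\le\gamma$.

A reduction along a vector in the span of the earlier directions changes nothing, so we may take the $d_i$ independent. After adding a linear function to $k$, we may suppose that all $j$ slopes vanish. Write $L_i=\operatorname{span}(d_1,\dots,d_i)$ and $L=L_j$. Then $k_j$ is constant along $L$.

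Fix $x\in K$ and put $K'=K\cap(x+L)$, a relatively open convex set. For $i<j$, the set

$$K'+L_i=(K+L_i)\cap(x+L)$$

has $d_{i+1}$ as a recession direction. Also $K'+L=x+L$. Applying Lemma 1 $j$ times, starting from the frame $(K',\operatorname{ri}D)$, gives

$$\inf_{K'}k=k_j(x),\qquad r(k,K')=r(k_j,x+L)=\operatorname{cl}k_j(x)>-\infty.$$

Hence $k_j-\operatorname{cl}k_j\le\Gamma(k)\le\gamma$ on $K$, and therefore on $K+L$. ∎

We now prove part (i). By Lemma 3 it suffices to show that, on any frame, an average $k$ of $\gamma(\xi)$-tame functions is $(\int\gamma\,d\mu)$-tame. This follows by induction from two assertions:

- (a) $J(k)\le\int\gamma\,d\mu$.
- (b) After a null set is discarded, any given reduction of $k$ is the average of the corresponding reductions of the $h(\cdot,\xi)$.

For (a), fix $x\in K$ and $x_0\in U$, and put $\psi(\lambda)=h((1-\lambda)x_0+\lambda x,\xi)$. For $1/2\le\lambda\le1$, convexity gives

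$$\psi(0)+2\lambda[\psi(\tfrac12)-\psi(0)]\le\psi(\lambda)\le\max\{\psi(0),\psi(1)\}.$$

The values $\psi(0)$, $\psi(\frac12)$ and $\psi(1)$ are integrable in $\xi$. By (4) and dominated convergence,

$$\operatorname{cl}k(x)=\int\operatorname{cl}h(x,\xi)\,d\mu\ge k(x)-\int\gamma\,d\mu .$$

For (b), let $k_d$ be a reduction with slope $s$, and let $s(\xi)$ be the slope of $h(\cdot,\xi)$ along $d$. The integrable quotients $[h(x_0+jd,\xi)-h(x_0,\xi)]/j$ increase to $s(\xi)$. By monotone convergence, $s(\xi)$ is integrable with integral $s$. Discard the null set where it is infinite.

For $x\in(K\cup U)+Rd$ and large $j$, the functions $h(x+jd,\xi)-js(\xi)$ are integrable and decrease to $h_d(x,\xi)$. A second use of monotone convergence yields

$$\int h_d(x,\xi)\,d\mu=k_d(x)>-\infty .$$

In particular $h_d(x_0,\xi)$ is finite for almost every $\xi$, and for those $\xi$ the function $h_d(\cdot,\xi)$ is a reduction. This proves (b), and with it part (i).

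For part (ii), and again in §3, we use Fenchel's theorem [10, Theorem 31.1] in the following form.

LEMMA 4. *Let $p$ and $q$ be proper convex functions whose effective domains have a common relative interior point. If $p+q\ge\beta$ for a real number $\beta$, then $p\ge\ell\ge\beta-q$ for some affine function $\ell$.*

Let $m=\inf_Kk$, which is finite because $m\ge r(k,K)$. If $k$ extends to a finite convex function on $R^n$, Lemma 4 gives an affine $\ell\le k$ with $\ell\ge m$ on $K$. We may then take for $\rho$ the Lipschitz constant of $\ell$.

Suppose instead that $k$ satisfies (2), and pass to the frame $(\operatorname{ri}K,\operatorname{ri}D)$, which we denote by $(K,U)$. Every reduction inherits (2): translate the four points by $td$, and note that the terms $ts$ cancel.

A function $h$ satisfying (2) on a frame is Lipschitz on bounded sets. To see this, fix a relative interior point $x'$ of its domain. Near $x'$ the function is Lipschitz with some constant $B_0$. For all $x$ and $x+w$ in the domain with $w$ sufficiently small, (2) gives

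$$|h(x+w)-h(x)|\le(B_0+B+B\|x-x'\|)\|w\|,$$

and longer segments can be subdivided. So $\operatorname{cl}h$ is the continuous extension of $h$ to the closure of its domain. It follows that $k$ is $0$-tame.

Take $\bar k$, $L$ and $\bar x$ from Lemma 2. By continuity, $\operatorname{cl}\bar k\ge m$ on $\operatorname{cl}(K+L)$, and so $\operatorname{cl}\bar k(\bar x)=m$. Let $\rho$ be a Lipschitz constant for $\operatorname{cl}\bar k$ on the part of its domain in the unit ball about $\bar x$. The nearest-point map onto $\operatorname{cl}(K+L)$ takes this ball into itself. Hence

$$\operatorname{cl}\bar k+\rho\operatorname{dist}(\cdot,K+L)\ge m$$

on the ball, with equality at $\bar x$. By convexity the inequality holds everywhere. Since $k\ge\bar k$ and $K\subset K+L$, we obtain $k+\rho\operatorname{dist}(\cdot,K)\ge m$ on $U$, and therefore on $D$. Thus $r(k,K)=m$. Adding a linear function preserves admissibility, so $\Gamma(k)=0$.

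For part (iii), assume $\Gamma(k)<\infty$. The map $\pi$ carries each frame $(K',\operatorname{ri}D')$ with $K'\subset D'$ onto the frame $(\pi K',\operatorname{ri}D)$ [10, Theorem 6.6]. Since $\operatorname{cl}(k\circ\pi)\ge(\operatorname{cl}k)\circ\pi$, we have $J(k\circ\pi)\le J(k)$. If $d$ lies in the recession cone of $K'$, then $\pi d$ lies in that of $\pi K'$, and the slopes agree. A reduction $(k\circ\pi)_d$ thus equals $k_{\pi d}\circ\pi$, and $k_{\pi d}$ is finite because $\pi$ maps one domain onto the other. The argument can be repeated on the new frames, and Lemma 3 completes the proof.

## 3. DERIVATION OF THEOREM 1

Dual feasibility is clearly necessary in (i) and (ii). To prove sufficiency, let $v$ be the value of (1), and define

$$F(x,t)=k(x)+t\ \text{ on }D\times R,\qquad E=\{(x,t)\mid Ax=b,\ t\ge g(x)\}.$$

Then $E$ is a nonempty convex subset of $D\times R$, and $\inf_EF=v$.

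If the dual is feasible, then $k(x)+g(x)+y(b-Ax)\ge\beta$ on $D$ for some $y$ and some real $\beta$. Apply Lemma 4 to $k$ and $g(x)+y(b-Ax)$, both with domain $D$. It gives an affine $\ell_0\le k$ such that $\ell_0(x)+t\ge\beta$ on $E$. The function $\ell_0(x)+t$ is a Lipschitz minorant of $F$, so

$$r(F,E)>-\infty. \tag{5}$$

If $k$ is Lipschitz, then $r(F,E)=v$, and (5) holds with no assumption on the dual.

In part (i), Theorem 2(i) and (ii) give $\Gamma(k)=0$. This is the only property of $k$ that we use. By Theorem 2(iii), $\Gamma(F)=0$, and then (5) gives $r(F,E)=v$. For $\varepsilon>0$, choose $\delta>0$ such that $F\ge v-\varepsilon$ on the open $\delta$-neighborhood of $E$. This neighborhood meets $\operatorname{ri}(D\times R)$.

Lemma 4, applied to $F$ and the indicator function of the neighborhood, gives an affine minorant of $F$ that is at least $v-\varepsilon$ on $E$. Since $t$ is unrestricted, this minorant has the form $\ell(x)+t$. Therefore

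$$f\ge g+\ell,\qquad \inf\{g(x)+\ell(x)\mid Ax=b\}\ge v-\varepsilon. \tag{6}$$

The program with objective $g+\ell$ is dualizable, so its dual value is at least $v-\varepsilon$. By (6) the same is true of the dual value of (1). Letting $\varepsilon\downarrow0$ proves (i).

In part (ii), $F$ is admissible. By (5) and Theorem 2(ii), $F+\rho\operatorname{dist}(\cdot,E)\ge v$ for some $\rho$. Lemma 4 now gives (6) with $\varepsilon=0$. An optimal multiplier for the objective $g+\ell$ then satisfies $f(x)+y(b-Ax)\ge v$ for all $x$, which proves (ii).

The first sentence of (iii) is linear programming duality. For the second, recall that a program with finite value is dualizable exactly when the convex function $\phi(u)=\inf\{f(x)\mid Ax=b-u\}$ is lower semicontinuous at $0$, and stable exactly when $\phi$ has a subgradient there [10, §§29–30].

Let $g$ be an indicator function, and suppose that $g+c$ violates one of the suppositions. Its value $v_c$ is then finite. Write $\phi_c$ for its value function, and put $k(x)=\max\{cx,v_c-1\}$. This function is Lipschitz and bounded below, so the dual for $g+k$ is feasible. The new value function is $\max\{\phi_c,v_c-1\}$. If it is lower semicontinuous at $0$, it agrees with $\phi_c$ near $0$. Both criteria are local, so the program for $g+k$ fails in the same way as that for $g+c$. ∎

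REMARKS. The following examples show the scope of the theorem. In each program $g$ is the indicator function of the stated domain, and the constraint is $x_1=0$.

*Averages need not be locally Lipschitz.* Let $n\ge2$, $\alpha_i>0$ and $\sum\alpha_i=1$. For $x\ge0$ put

$$I(x)=\int_{\alpha\cdot\tau=0}\min_i\,(e^{\tau_i}x_i)\,d\tau .$$

The integral converges because $\min_i\tau_i\le-a\|\tau\|$ on this hyperplane for some $a>0$. A translation of $\tau$ gives $I(x)=I(1,\dots,1)\prod x_i^{\alpha_i}$ for $x>0$, and both sides vanish on the boundary of the orthant. So $-\prod x_i^{\alpha_i}$ is an average of Lipschitz convex functions.

*Part (i) cannot assert solvability or stability.* On $R^2_+$ let

$$k(x)=\sum_{j\ge1}2^{-j}\max\{-1,\ -4^jx_1,\ 1-x_2/j\}.$$

This average is bounded below, so the program is dualizable. Its value $0$ is not attained. With $x_1=4^{-j}$ the infimum is at most $-2^{-j}$, so no multiplier exists.

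*Dual feasibility does not follow from (2).* On $0\le x_1\le1$, $x_2\ge3$, let

$$k(x)=\tfrac12x_1^2-x_1\log\log x_2+1/\log x_2 .$$

The Hessian is bounded, with $k_{11}=1$ and $k_{22}\ge(x_2\log x_2)^{-2}=k_{12}^2$. Thus $k$ is convex and satisfies (2). The value is $0$, but the infimum is $-\infty$ for each fixed $x_1>0$, so the dual is infeasible. By the classical case of (ii), which needs only a finite value, $k$ has no finite convex extension to $R^2$.

*The constant in (2) cannot be allowed to grow.* Let $1\le N_j\uparrow\infty$, and on $R^2_+$ put

$$k(x)=\max\Big\{-1,\ \sup_{j\ge1}\,(1/j-jx_1-x_2/N_j)\Big\}.$$

The value is $0$, and the infimum is $-1$ for each fixed $x_1>0$, so the gap is $1$. Where $x_2\le N_i/(i(i+1))$, the terms with $j>i$ are redundant, and $k$ is Lipschitz with constant $i+1$. By the choice of the $N_j$, the Lipschitz constant on $\|x\|\le t$ can be made to grow as slowly as desired.

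## 4. APPLICATIONS TO STOCHASTIC PROGRAMS WITH RECOURSE

Walkup and Wets asked whether a stochastic program with recourse can have a finite duality gap [13, §4]. Theorem 1 shows that any such gap must come from the induced constraints.

Let $\xi=(q,W,p,T)$ have an arbitrary distribution, and put

$$Q(x,\xi)=\inf\{qy\mid Wy=p-Tx,\ y\ge0\},\qquad z(x)=cx+\mathrm E\,Q(x,\xi).$$

An expectation is taken to be $+\infty$ when its positive part diverges. The equivalent convex program is (1), with $f=z$ on $x\ge0$ and $f=+\infty$ elsewhere. Write

$$K_1=\{x\ge0\mid Ax=b\},\qquad D=\{x\ge0\mid z(x)<+\infty\}.$$

THEOREM 3. *Suppose the program has a finite value, and some polyhedron $P\supset D$ satisfies $K_1\cap P=K_1\cap D$. This condition on $P$ can be met, in particular, if $D$ is a polyhedron or $K_1\subset D$. Then either the program is dualizable or its dual is infeasible. If $c\ge0$ and $q\ge0$, it is dualizable.*

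Proof. Assume that the dual is feasible, as it is when the costs are nonnegative. Then $z$ is finite on the convex set $D$. The set where $Q(\cdot,\xi)<+\infty$ is a closed polyhedron. Almost surely it contains a fixed countable dense subset of $D$, and hence all of $D$. Almost surely, too, $Q(\cdot,\xi)$ is finite at a fixed point of $D$. By linear programming duality it is then a maximum of finitely many affine functions on $D$. So $z$ is an average of admissible functions.

Let $g$ be the indicator function of $D$. For a linear objective with finite value, an optimal multiplier over $P\cap R^n_+$ is also one over $D$, since the two programs have the same feasible points. Theorem 1(i) applies. ∎

Unlike Theorems 3 and 4 of [13], this result requires neither a bounded $K_1$, nor fixed recourse, nor moments of $\xi$.

Theorem 2 also covers more stages. For independent $\xi_2,\dots,\xi_N$, put $z_{N+1}=0$ and

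$$z_i(x)=\mathrm E\,h_i(x,\xi_i),\qquad h_i(x,\xi)=\inf\{qy+z_{i+1}(y)\mid Wy=p-Tx,\ y\ge0\}.$$

THEOREM 4. *Suppose that, for $3\le i\le N$, the restriction of $z_i$ to the nonnegative orthant is finite on a nonempty polyhedron $D_i$ and $+\infty$ elsewhere. Then Theorem 3 holds with $z(x)=cx+z_2(x)$.*

Proof. Let $D_{N+1}$ be the orthant. We show by downward induction that $\Gamma(z_i|C)=0$ for every nonempty convex set $C$ on which $z_i$ is finite. This is clear for $i=N+1$. Assume it for $i+1$.

Taking $K$ to be a point shows that $z_{i+1}$ is lower semicontinuous on $D_{i+1}$. With the added constraint $\|y\|\le j$, the infimum defining $h_i$ is therefore lower semicontinuous in $\xi$. Letting $j\to\infty$ shows that $h_i(x,\cdot)$ is measurable.

Put $P_\xi=\{(x,y)\mid y\in D_{i+1},\ Wy+Tx=p\}$. The set where $h_i(\cdot,\xi)<+\infty$ is the projection of this polyhedron, and as before it almost surely contains $C$. The convex function $h_i(\cdot,\xi)$ is almost surely finite at a fixed point of $\operatorname{ri}C$, hence throughout $C$.

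Fix such a $\xi$, a nonempty convex set $K\subset C$ and a linear function $c'$. Let $\hat C$ and $\hat K$ be the parts of $P_\xi$ lying over $C$ and $K$. By Hoffman's bound [7], in the form of [13, Lemma 2], the nonempty sections of a polyhedron are Lipschitz in the Hausdorff distance. So for some constant $H$,

$$\operatorname{dist}(x,K)\le\operatorname{dist}((x,y),\hat K)\le H\operatorname{dist}(x,K),\qquad(x,y)\in\hat C .$$

Define $G(x,y)=c'x+qy+z_{i+1}(y)$ on $\hat C$. Its infimum and uniform infimum over $\hat K$ equal those of $h_i(\cdot,\xi)|C+c'$ over $K$. Theorem 2(iii) and the induction hypothesis give $\Gamma(G)=0$. Hence $\Gamma(h_i(\cdot,\xi)|C)=0$, and Theorem 2(i) completes the induction.

If the dual is feasible, $z$ is finite on $D$, and so $\Gamma(z|D)=0$. The proof of Theorem 1(i) requires nothing more of $k$, and the supposition on $g$ is checked as in Theorem 3. ∎

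Without the condition on $P$, finite gaps do occur. We adapt a standard semi-infinite linear program of the kind introduced in [5]. Minimize $-x_3$ subject to

$$x_1=0,\qquad x_3+x_4=1,\qquad x\ge0,$$

with one recourse variable of cost zero,

$$y=x_1-2\theta x_3+\theta^2x_2,\qquad y\ge0,$$

where $\theta$ is uniform on $[0,1]$. Here only $T$ is random, and it is bounded.

When $x_1=0$, feasibility for small $\theta$ forces $x_3=0$, so the primal value is $0$. The multipliers $(0,-1)$ give the Lagrangian $-1+x_4$, so the dual value is at least $-1$. At $x=(\varepsilon,1/\varepsilon,1,0)$ the recourse $y=(\varepsilon-\theta)^2/\varepsilon$ is feasible, the cost is $-1$, and the violation of the first-stage constraints tends to $0$ with $\varepsilon$. The dual value is therefore exactly $-1$, and the gap is $1$.
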